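\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}

\title{A Direct Approach to the Monotonicity and Termination\\
of Backward Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the guarantee that Lesmana and Pun
obtained for backward policy iteration (BPI) in time-inconsistent (TIC)
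problems: BPI is lexicographically monotonic, it terminates, and it returns a
subgame perfect equilibrium (SPE). Monotonicity takes one paragraph and no
auxiliary result. A single induction replaces the three termination proofs for
the three ways of choosing actions. The argument also proves more. It allows
arbitrary state spaces, removes the continuity and uniformity hypotheses from
the theorem on local search, and bounds the number of iterations linearly in
the horizon. An example shows that the bound is attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

A criterion is time-inconsistent (TIC) when a plan that is best today may cease
to be best tomorrow. Hyperbolic discounting and mean-variance objectives are
the usual examples. One response, which goes back to \citet{Strotz1955}, is to
regard the decision maker at each date as a separate player and to look for a
subgame perfect equilibrium (SPE) among these players. \citet{Bjork2014}
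developed this view into a general theory in discrete time.

\citet{LP2021}, hereafter LP, brought it to reinforcement learning through
backward policy iteration (BPI). The classical policy improvement theorem is
unavailable under a TIC criterion, and their main theorem supplies a
substitute: every iteration that changes the policy raises its values in a
lexicographic order (LP, Theorem~25).\footnote{Statement numbers and
comparisons refer to the arXiv version of October 2021. We have not compared
with any later journal version.} They complete the guarantee by proving finite
termination under three rules for choosing actions (Theorems~26, 29 and~32) and
by identifying the output as a global or local SPE (Theorems~27 and~33). Their
route to monotonicity passes through two families of relations on policies and
seven auxiliary results, and each termination theorem has its own proof.

Our contribution is a simpler proof of all six theorems, using no result of LP.
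The only property of the criterion that it needs is that the action-values at
time $t$ are determined by the policy after time $t$. For monotonicity, we look
at the last time at which the old and new policies differ. For termination, we
observe that once the later players have stopped, player $t$ climbs a fixed
function at each state. The length of this climb has a bound that does not
depend on the function, so all states finish by a common deadline.

Section~\ref{sec:prelim} fixes the setting and discusses earlier work.
Section~\ref{sec:bpi} describes BPI and contains the proofs.
Section~\ref{sec:example} shows that our iteration bound is sharp, and
Section~\ref{sec:conclusion} ends with two further questions.

\section{Preliminaries}\label{sec:prelim}

This section recalls the control problem and the equilibrium notions of LP, and
then places our argument in the literature.

\subsection{Finite-Horizon TIC Control Problems}

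Consider a Markov decision process with decision times
$\cT\doteq\{0,\dots,T-1\}$, nonempty state spaces $\cX_t$ and nonempty action
spaces $\cU_t$. A policy $\bpi=(\pi_t)_{t\in\cT}$ consists of maps
$\pi_t:\cX_t\to\cU_t$. Its tail from time $t$ is
${}_t\bpi\doteq(\pi_t,\dots,\pi_{T-1})$, and ${}_T\bpi$ is empty. With $X_t$
and $U_t=\pi_t(X_t)$ denoting the state and the action, the criterion at time
$\tau$ and state $y$ is
\begin{equation}\label{eq:V}
V^{\bpi}_\tau(y)\doteq
\E_{\tau,y}\Big[\sum_{m=\tau}^{T-1}\mathcal{R}_{\tau,m}(y,X_m,U_m)
+\mathcal{F}_\tau(y,X_T)\Big]+\mathcal{G}_\tau\big(y,\E_{\tau,y}[X_T]\big).
\end{equation}
As in LP, all expectations are taken to be well defined and finite for the
policies under consideration.

\begin{definition}[Action-Value Functions]
$Q^{\bpi}_t(x,u)$ is the criterion at time $t$ and state $x$ when $u$ is played
at time $t$ and ${}_{t+1}\bpi$ is followed afterwards.
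\end{definition}

This definition gives at once the \emph{tail property}
\begin{equation}\label{eq:tail}
{}_{t+1}\bpi'={}_{t+1}\bpi\quad\Longrightarrow\quad Q^{\bpi'}_t=Q^{\bpi}_t .
\end{equation}

\subsection{SPE Notion of Optimality}

\begin{definition}[SPE and $\lambda$-Local SPE Policies]\label{def:spe}
Given \emph{search sets} $\cN_t(u)\subseteq\cU_t$, consider the condition
\begin{equation}\label{eq:spe}
Q^{\bpi}_t(x,v)\le Q^{\bpi}_t(x,\pi_t(x)),\qquad
\forall t\in\cT,\ x\in\cX_t,\ v\in\cN_t(\pi_t(x)).
\end{equation}
We call $\bpi$ an \emph{SPE policy} if \eqref{eq:spe} holds with
$\cN_t(u)=\cU_t$. When each $\cU_t$ carries a metric $d$ and $\lambda>0$, we
call $\bpi$ a \emph{$\lambda$-local SPE policy} if \eqref{eq:spe} holds with
$\cN_t(u)=\{v\in\cU_t:d(u,v)<\lambda\}$.
\end{definition}

In the metric case, the \emph{packing number} $P_t$ is the largest number of
points of $\cU_t$ with pairwise distances at least $\lambda$. It is finite when
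$\cU_t$ is compact: finitely many open balls of radius $\lambda/2$ cover
$\cU_t$, and each ball contains at most one of the points.

\subsection{Related Works on Improvement Dynamics}

The closest work is LP, which contains the only earlier proof of these theorems
known to us. Table~\ref{tab:compare} compares the termination results. The
algorithm and the lexicographic order are theirs, and three of our ingredients
have a counterpart in their proofs. First, they also work at a last time index.
They define it through their relations on policies and must then prove that the
later policies agree, whereas we define it by this agreement. Second, their
Theorems~29 and~32 also freeze the policy backward in time. Third, their proof
of Theorem~32 notes that a local search cannot improve, two steps later, inside
the ball where it started. They use this within a limiting argument that
separates monotonic from non-monotonic sequences of scalar actions. We apply it
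to all later steps and count.

\begin{table}[ht]
\centering\small
\caption{Termination of BPI. The counts include the final sweep, which changes
nothing. Both columns presuppose that the maximizers called for by the
algorithm exist.}
\label{tab:compare}
\medskip
\begin{tabular}{p{0.19\linewidth}||p{0.37\linewidth}|p{0.33\linewidth}}
\hline\hline
Rule & LP & \textbf{This paper} (Theorem~\ref{thm:term})\\
\hline\hline
Arbitrary\newline improvement &
Finite states and actions;\newline bound by the number of policies &
Finite actions;\newline $2+\sum_t(|\cU_t|-2)^+$ sweeps\\
\hline
Full-sweep argmax & $2$ sweeps & $2$ sweeps\\
\hline
Local-sweep\newline argmax &
Compact actions, continuous action-values, stopping indices bounded over
states; no explicit bound &
Compact actions;\newline $2+2\sum_t(P_t-1)$ sweeps\\
\hline\hline
\end{tabular}
\end{table}

\paragraph{Improvement in Sequential Games.}
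Working from the end of a game to rule out improvement cycles is a classical
idea; see \citet{Kukushkin1999,Kukushkin2002} and the short argument in
\citet[Lemma~2]{Milchtaich2026}. The nearest analogue of BPI is the subgame
improvement dynamics of \citet[Proposition~5]{Brihaye2017}, whose termination
is proved by removing one node at a time from the game tree. These results
concern finite trees. With infinitely many states, it is not enough that each
decision eventually settles, since the algorithm needs all of them to settle by
the same iteration.

\paragraph{Maximization over Balls.}
For one fixed function, the local rule is known as Max Shift
\citep{AriasCastro2022} and as the ball-proximal point method
\citep{Gruntkowska2025}. \citet[Lemma~3.1]{AriasCastro2022} prove finite
termination for a smooth density by taking an accumulation point. That argument
gives no count that is uniform over functions, which is what we need. We use an
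elementary packing argument instead, and we claim no novelty for that technique.

\paragraph{Other Policy Iterations under TIC.}
\citet{Lesmana2022} consider an infinite horizon. \citet{Huang2026} prove
convergence for regularized problems in continuous time, and \citet{Cao2026}
show that regularized policy iteration can fail to converge over an infinite
horizon. These works concern different algorithms and settings.

\section{Analysis of BPI}\label{sec:bpi}

We treat the two halves of BPI in turn. Section~\ref{sec:poleva} checks, for
completeness, that the evaluation routine of LP returns $Q^{\bpi}_t$. The proof
of the guarantee is in Section~\ref{sec:polimp} and applies to any exact method
of evaluation.

\subsection{Policy Evaluation (PolEva)}\label{sec:poleva}

Fix $\bpi$. Start from $(X_t,U_t)=(x,u)$, follow ${}_{t+1}\bpi$, and denote the
expectations of $\mathcal{R}_{\tau,m}(y,X_m,U_m)$ (for $m\ge t$),
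$\mathcal{F}_\tau(y,X_T)$ and $X_T$ by $r^{\tau,m,y}_t(x,u)$,
$f^{\tau,y}_t(x,u)$ and $g_t(x,u)$. Put
\[
(K_t\varphi)(x,u)\doteq
\E\big[\varphi(X_{t+1},\pi_{t+1}(X_{t+1}))\,\big|\,X_t=x,\ U_t=u\big].
\]
LP compute each of these three functions by $\varphi_t=K_t\varphi_{t+1}$,
starting from $t=m$ for $r$ and from $t=T-1$ for $f$ and $g$. This is the tower
rule. By \eqref{eq:V}, the function
\[
S_t(x,u)\doteq\sum_{m=t}^{T-1}r^{t,m,x}_t(x,u)+f^{t,x}_t(x,u)
+\mathcal{G}_t(x,g_t(x,u))
\]
equals $Q^{\bpi}_t(x,u)$. Once its terms are collected, their recursion for the
action-values reads $\tilde Q_{T-1}=S_{T-1}$ and
$\tilde Q_t=S_t+K_t(\tilde Q_{t+1}-S_{t+1})$. Backward induction gives
$\tilde Q_t=S_t=Q^{\bpi}_t$.

\subsection{Policy Improvement (PolImp)}\label{sec:polimp}

The three rules of LP fit into one definition.

\begin{definition}[Improvement Step]\label{def:step}
Let $q:\cU_t\to\mathbb{R}$ and $u\in\cU_t$. A \emph{$q$-step} from $u$ returns
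$u$ if $q(v)\le q(u)$ for all $v\in\cN_t(u)$. Otherwise it \emph{moves} to some
$u'\in\cN_t(u)$ with $q(u')>q(u)$, subject to one of the following rules.
\begin{itemize}
\item[(A)] \emph{Arbitrary improvement:} $\cN_t(u)=\cU_t$, and any such $u'$ is
allowed.
\item[(F)] \emph{Full-sweep argmax:} $\cN_t(u)=\cU_t$, and $u'$ maximizes $q$
over $\cN_t(u)$.
\item[(L)] \emph{Local-sweep argmax:}
$\cN_t(u)=\{v\in\cU_t:d(u,v)<\lambda\}$, and $u'$ maximizes $q$ over
$\cN_t(u)$.
\end{itemize}
The choice among the allowed $u'$ may vary from one step to the next.
\end{definition}

\begin{algorithm}[H]
\caption{Backward Policy Iteration \citep{LP2021}}
\KwIn{a policy $\bpi^{(0)}$ and one of the rules (A), (F), (L)}
\For{$i=1,2,\dots$}{
  \For{$t=T-1,\dots,0$}{
    evaluate $Q^{\bpi^{(i)}}_t$ from the updated tail ${}_{t+1}\bpi^{(i)}$\;
    for each $x\in\cX_t$, obtain $\pi^{(i)}_t(x)$ from $\pi^{(i-1)}_t(x)$ by a
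    $Q^{\bpi^{(i)}}_t(x,\cdot)$-step\;\label{line:step}
  }
  \lIf{$\bpi^{(i)}=\bpi^{(i-1)}$}{\Return $\bpi^{(i)}$}
}
\end{algorithm}

\medskip
We call iteration $i$ the $i$th \emph{sweep}. If BPI stops, we extend the
sequence $(\bpi^{(i)})$ by repeating its last term, so that the relation in
line~\ref{line:step} holds for every $i\ge1$. The results below apply to every
run in which the prescribed steps exist; see Remark~\ref{rem:exist}.

\subsubsection{Lex-Monotonicity}

\begin{definition}[Basis of a Policy and Lexicographic Order]
Set $\cB^{\bpi}_t(x)\doteq Q^{\bpi}_t(x,\pi_t(x))$. We write
$\cB^{\bpi'}>_{lex}\cB^{\bpi}$ if there is $k\in\cT$ such that
$\cB^{\bpi'}_t=\cB^{\bpi}_t$ for all $t>k$, while
$\cB^{\bpi'}_k(x)\ge\cB^{\bpi}_k(x)$ for all $x\in\cX_k$, with strict
inequality for some $x$.
\end{definition}

\begin{theorem}[Lex-monotonicity]\label{thm:lex}
If a sweep takes $\bpi$ to $\bpi'\ne\bpi$, then $\cB^{\bpi'}>_{lex}\cB^{\bpi}$.
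\end{theorem}

\begin{proof}
Let $k$ be the last time with $\pi'_k\ne\pi_k$. By \eqref{eq:tail},
$Q^{\bpi'}_t=Q^{\bpi}_t$ for all $t\ge k$. Hence
$\cB^{\bpi'}_t=\cB^{\bpi}_t$ for $t>k$, and
\[
\cB^{\bpi'}_k(x)-\cB^{\bpi}_k(x)
=Q^{\bpi'}_k(x,\pi'_k(x))-Q^{\bpi'}_k(x,\pi_k(x)).
\]
This difference is zero if the step at $(k,x)$ did not move and positive if it
did. Some step at time $k$ moved, because $\pi'_k\ne\pi_k$.
\end{proof}

\subsubsection{Finite Termination}

\begin{assumption}\label{ass}
Under (A), every $\cU_t$ is finite. Under (L), every $P_t$ is finite, as is the
case for compact $\cU_t$. Under (F), nothing is required.
\end{assumption}

Define the positive integers
\[
n_t\doteq
\begin{cases}
\max\{|\cU_t|-1,\,1\} & \text{under (A)},\\
1 & \text{under (F)},\\
2P_t-1 & \text{under (L)}.
\end{cases}
\]
We first show that $n_t$ steps suffice to climb any fixed function.

\begin{lemma}\label{lem:climb}
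Suppose Assumption~\ref{ass}. Let $q:\cU_t\to\mathbb{R}$ be any function, and
let $u_0,u_1,\dots$ be generated by successive $q$-steps. Then $u_j=u_{n_t}$
for all $j\ge n_t$.
\end{lemma}

\begin{proof}
Whether a step moves depends only on $q$ and the current action, so after one
step fails to move, no later step moves. It therefore suffices to show that
$m\le n_t$ whenever the first $m\ge1$ steps all move. In that case
$q(u_0)<\dots<q(u_m)$.

Under (A), these actions are distinct, so $m+1\le|\cU_t|$. Under (F), $u_1$
maximizes $q$, so $m=1$. Under (L), for $j+2\le k\le m$ we have
\[
q(u_k)>q(u_{j+1})=\max_{\cN_t(u_j)}q,
\qquad\text{and hence}\qquad d(u_j,u_k)\ge\lambda .
\]
Thus $u_0,\dots,u_m$ has at most $P_t$ terms of even index and at most $P_t$ of
odd index, so $m+1\le2P_t$.
\end{proof}

\begin{theorem}[Finite Termination]\label{thm:term}
Suppose Assumption~\ref{ass}, and let the state spaces be arbitrary. Then
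\[
\bpi^{(i)}=\bpi^{(i^*)}\quad\text{for all }i\ge i^*,
\qquad\text{where}\quad i^*\doteq1+\sum_{t\in\cT}(n_t-1).
\]
In particular, BPI stops after at most $i^*+1$ sweeps.
\end{theorem}

\begin{proof}
Put $i_T\doteq1$ and $i_t\doteq i_{t+1}+n_t-1$, so that $i_0=i^*$. We show by
backward induction that ${}_t\bpi^{(i)}$ is the same for all $i\ge i_t$.

(\emph{Base step.}) For $t=T$, the tail is empty.

(\emph{Inductive step.}) Assume the claim for $t+1$, and fix $x\in\cX_t$. By
\eqref{eq:tail}, the function $q\doteq Q^{\bpi^{(i)}}_t(x,\cdot)$ is the same
for all $i\ge i_{t+1}$. The actions $u_j\doteq\pi^{(i_{t+1}-1+j)}_t(x)$,
$j\ge0$, are therefore generated by successive $q$-steps. By
Lemma~\ref{lem:climb}, they are constant from $j=n_t$ on, that is, from sweep
$i_t$ on. Since $i_t$ does not depend on $x$ and $i_t\ge i_{t+1}$, the claim
holds for $t$.
\end{proof}

\subsubsection{The Converged Policy}

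\begin{theorem}[Equilibrium at Termination]\label{thm:spe}
If a sweep leaves $\bpi$ unchanged, then $\bpi$ is an SPE policy under (A) and
(F), and a $\lambda$-local SPE policy under (L).
\end{theorem}

\begin{proof}
For every $t$ and $x$, the $Q^{\bpi}_t(x,\cdot)$-step from $\pi_t(x)$ did not
move. By Definition~\ref{def:step}, this is \eqref{eq:spe}.
\end{proof}

\begin{remark}[Existence of the steps]\label{rem:exist}
A step always exists under (A). Under (F), its existence is Assumption~28 of
LP. Under (L), their update presupposes a maximizer over an open ball, which
compactness and continuity do not ensure: take $q(u)=u$ on $[0,1]$, the current
action $0$ and $\lambda=1/2$. If closed balls are used instead, compactness and
continuity do ensure a maximizer, and the proofs above hold unchanged.
\end{remark}

\subsection{Chapter Summary}

The three theorems recover the statements of LP as follows.

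\paragraph{Monotonicity and equilibrium.}
Theorem~\ref{thm:lex} is their Theorem~25, for general states and actions.
Theorem~\ref{thm:spe} is their Theorems~27 and~33.

\paragraph{Discrete spaces.}
Theorem~\ref{thm:term} under (A) contains their Theorem~26. There ``discrete''
means finite, since the proof counts policies. Finiteness of the action sets
cannot be dropped, as $q(u)=u$ on $\mathbb{N}$ shows.

\paragraph{Continuous spaces.}
Their Theorems~29 and~32 assert that $\cB^{\bpi^{(i)}}$ is eventually constant,
which follows as soon as $\bpi^{(i)}$ is. Under (F) we have $i^*=1$, as in
Theorem~29. Under (L) we obtain both the pointwise and the uniform conclusion
of Theorem~32. For the latter, LP assume that the stopping index at $(t,x)$ is
bounded in $x$, and they list sufficient conditions in a footnote without
proof. Our bound $i_t$ shows that compactness of the action sets already
implies this hypothesis.

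\section{An Illustrative Example: Attaining the Bound}\label{sec:example}

We construct a problem in which each player waits for the next one to finish.
Given integers $n_t\ge1$, let $\cU_t=\cX_{t+1}=\{0,\dots,n_t\}$, let $\cX_0$ be
a single point, and let $X_{t+1}=U_t$. In \eqref{eq:V}, take
\[
\mathcal{R}_{T-1,T-1}(y,x,u)=u,\qquad
\mathcal{R}_{t,t+1}(y,x,u)=x\,\mathbf{1}\{u=n_{t+1}\}\quad(t<T-1),
\]
and set all other terms to zero. Then
\[
Q^{\bpi}_{T-1}(x,u)=u,\qquad
Q^{\bpi}_t(x,u)=u\,\mathbf{1}\{\pi_{t+1}(u)=n_{t+1}\}\quad(t<T-1).
\]

\paragraph{Arbitrary improvement.}
Start from the zero policy and let each move raise the action by one. All
policies in the run are then independent of the state. With $i_t$ as in the
proof of Theorem~\ref{thm:term}, player $T-1$ reaches its top action in sweep
$n_{T-1}=i_{T-1}$. Suppose that player $t+1$ first reaches its top action in
sweep $i_{t+1}$. Player $t$ faces $q\equiv0$ before that sweep and $q(u)=u$
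from that sweep on. It therefore moves exactly in sweeps
$i_{t+1},\dots,i_{t+1}+n_t-1=i_t$. Hence the last change occurs in sweep $i^*$.

\paragraph{Local-sweep argmax.}
Take every $n_t$ odd and put $d(u,v)=\lambda|u-v|/2$. Then
$\cN_t(u)=\{u-1,u,u+1\}\cap\cU_t$ and $P_t=(n_t+1)/2$. Rule (L) produces the
run just described, so the bound is attained in this case as well.

\section{Conclusions and Future Works}\label{sec:conclusion}

We derived the monotonicity, termination and equilibrium guarantees of BPI from
the tail property \eqref{eq:tail} and one counting lemma. The proofs in
Section~\ref{sec:polimp} do not use the form of \eqref{eq:V}, so they apply to
any finite-horizon criterion with that property. Like the theorems of LP, they
assume exact evaluation. It would be useful to know what remains of the
iteration bound when the action-values are estimated from samples, and when the
local maximization is replaced by a gradient step.

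\begin{thebibliography}{99}

\bibitem[Arias-Castro and Qiao(2022)]{AriasCastro2022}
E.~Arias-Castro and W.~Qiao.
Clustering by hill-climbing: Consistency results.
arXiv:2202.09023, 2022.

\bibitem[Bj\"ork and Murgoci(2014)]{Bjork2014}
T.~Bj\"ork and A.~Murgoci.
A theory of Markovian time-inconsistent stochastic control in discrete time.
\emph{Finance and Stochastics}, 18:545--592, 2014.

\bibitem[Brihaye et~al.(2017)]{Brihaye2017}
T.~Brihaye, G.~Geeraerts, M.~Hallet, and S.~Le~Roux.
Dynamics and coalitions in sequential games.
arXiv:1709.02100, 2017.

\bibitem[Cao and Wang(2026)]{Cao2026}
F.~Cao and Z.~Wang.
Time-inconsistent MDPs with entropy regularization: Equilibrium existence and
policy iteration.
arXiv:2608.20811, 2026.

\bibitem[Gruntkowska et~al.(2025)]{Gruntkowska2025}
K.~Gruntkowska, H.~Li, A.~Rane, and P.~Richt\'arik.
The ball-proximal (=``broximal'') point method: a new algorithm, convergence
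theory, and applications.
arXiv:2502.02002, 2025.

\bibitem[Huang et~al.(2026)]{Huang2026}
Y.-J. Huang, X.~Yu, and K.~Zhang.
Policy iteration achieves regularized equilibrium under time inconsistency.
arXiv:2603.06145, 2026.

\bibitem[Kukushkin(1999)]{Kukushkin1999}
N.~S. Kukushkin.
Potential games: a purely ordinal approach.
\emph{Economics Letters}, 64:279--283, 1999.

\bibitem[Kukushkin(2002)]{Kukushkin2002}
N.~S. Kukushkin.
Perfect information and potential games.
\emph{Games and Economic Behavior}, 38:306--317, 2002.

\bibitem[Lesmana and Pun(2021)]{LP2021}
N.~S. Lesmana and C.~S. Pun.
A subgame perfect equilibrium reinforcement learning approach to
time-inconsistent problems.
arXiv:2110.14295, 2021.

\bibitem[Lesmana et~al.(2022)]{Lesmana2022}
N.~S. Lesmana, H.~Su, and C.~S. Pun.
Reinventing policy iteration under time inconsistency.
\emph{Transactions on Machine Learning Research}, 2022.

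\bibitem[Milchtaich(2026)]{Milchtaich2026}
I.~Milchtaich.
Potentials and weak potentials in acyclic and weakly acyclic games.
arXiv:2608.25966, 2026.

\bibitem[Strotz(1955)]{Strotz1955}
R.~H. Strotz.
Myopia and inconsistency in dynamic utility maximization.
\emph{Review of Economic Studies}, 23:165--180, 1955.

\end{thebibliography}

\end{document}
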